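\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Converse to the Sampling Theorem for Frequency Localized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hammerich's generalized sampling theorem bounds the error of reconstructing a prefiltered signal from regular samples by a spectral moment of the prefilter. We determine how much faster the true error can decay. For a finite-energy prefilter with bounded transfer function, let $s\in(1,\infty)$ be the supremum of the orders of its finite spectral moments. Let $r$ be the supremum of the orders of decay of the squared worst-case error as the sampling interval tends to zero through all values. The possible values of $r$ fill exactly the interval $[s,s+1]$. For real prefilters of compact support they fill $[s,s+\frac12]$, and a windowed Riemann series attains the right endpoint. The exact interval is found for every polynomial degree of time localization, for real and for complex prefilters, and so is its counterpart for Gaussian weights.
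\end{abstract}

\section{Introduction}
Signals that have passed a realistic prefilter are concentrated in frequency without being bandlimited. Hammerich \cite{Ham} proved a sampling theorem for them: if the prefilter has a finite spectral moment of order $s>1$, then the squared reconstruction error is $O(\lambda^s)$, where $\lambda$ is the sampling interval. This links the sampling rate to a ``soft bandwidth''. The link is one-sided, since energy at high frequencies causes an error only if sampling folds it onto other energy.

For a single $\lambda$ such collisions can be avoided altogether, as Lloyd \cite{Lloyd} showed. Our question is how well one prefilter can avoid them for \emph{all} small $\lambda$ at once. We show that it can gain a positive power of $\lambda$ over every moment estimate, and we find the largest possible power. The gain in the order of the squared error is at most $1$ in general and at most $\frac12$ for real prefilters of compact support. Both limits are attained, and the transition between them is governed by the decay of the prefilter in time. For Gaussian weights the exponent can be multiplied by at most $4$, by at most $2$ for real prefilters, and cannot be improved for any real prefilter with finite time moments of all orders. These results concern exponents; logarithmic factors are not determined.

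Exact formulas for the error at a fixed $\lambda$ are known from shift-invariant spaces \cite{BDR} and from linear estimation \cite{Matthews}. Lower bounds valid for all linear samplers of a given rate \cite{KEG} depend only on the decreasing rearrangement of the spectrum, so they cannot control its moments. The inverse theorems of kernel interpolation \cite{SW}, \cite{Wenzel} assume a power law for the Fourier transform of the kernel and deduce smoothness of the interpolated function. Here the decay of the kernel's spectrum is itself the conclusion. We know of no earlier sharp result of this kind for regular sampling.

Section 2 introduces the exponents to be compared. Section 3 estimates the error from both sides by an overlap function. Section 4 proves the limits on the gain, and Section 5 constructs prefilters that reach them. Section 6 combines these results into the converse sampling theorem and ends with examples.

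We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb{R})$, and $\hat f(\xi)=(2\pi)^{-1/2}\int e^{-ix\xi}f(x)\,dx$. The measure of a set $A$ is $|A|$, and $\Lambda=2\pi/\lambda$. Positive constants $C,c$ may depend on the prefilter and on exponents that have been fixed, and may change from line to line.

\section{Prefilters and Their Exponents}
By a \textit{prefilter} we mean a nonzero $\varphi\in L^2(\mathbb{R})$ whose energy spectrum
\[
 S(\xi)=|\hat\varphi(\xi)|^2
\]
is bounded. If $\varphi$ is real, then $S$ is even. The output signals are the functions $g(x)=\langle f,\varphi(\cdot-x)\rangle$ with $f\in L^2(\mathbb{R})$, and $\|g\|_\varphi$ is the least norm of an input $f$ producing $g$. Put
\begin{align*}
 \E(\lambda,x)&=\sup\{|g(x)|^2;\ \|g\|_\varphi\le1,\ g(n\lambda)=0\ \forall n\in\mathbb{Z}\},\\
 \E(\lambda)&=\sup_{x\in\mathbb{R}}\E(\lambda,x).
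\end{align*}
This is the squared worst-case error of minimum norm interpolation. No reconstruction method does better, because the competing signals $g$ and $-g$ have the same samples. Under the Riesz condition
\begin{equation}
 0<c_\lambda\le\sum_{n\in\mathbb{Z}}S(\xi+n\Lambda)\le C_\lambda<\infty\quad\text{a.e.}, \label{riesz}
\end{equation}
the minimum norm interpolant is the sampling series of \cite{Ham}. In this case \cite[Theorem 3]{Ham} states that
\begin{equation}
 \E(\lambda)\le 8M_w\sum_{n=1}^\infty\frac1{w((2n-1)\pi/\lambda)},\qquad
 M_w=\int w(|\xi|)S(\xi)\,d\xi, \label{ham}
\end{equation}
for positive increasing weights $w$ that grow at least like $\xi^{1+\eps}$ for some $\eps>0$. Our lower bounds on the error do not need (\ref{riesz}), while our extremal prefilters satisfy it for every $\lambda>0$.

The weights used in \cite{Ham} are monomials and Gaussians. They lead to the following exponents, all with values in $[0,\infty]$.

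\begin{definition}
For a prefilter $\varphi$ let
\begin{align*}
 s(\varphi)&=\sup\Big\{s\ge0;\ \int|\xi|^sS(\xi)\,d\xi<\infty\Big\},\\
 r(\varphi)&=\sup\big\{r\ge0;\ \E(\lambda)=O(\lambda^r)\text{ as }\lambda\to0\big\},\\
 a(\varphi)&=\sup\Big\{a\ge0;\ \int e^{a\xi^2}S(\xi)\,d\xi<\infty\Big\},\\
 b(\varphi)&=\sup\big\{b\ge0;\ \E(\lambda)=O(e^{-b(\pi/\lambda)^2})\text{ as }\lambda\to0\big\},\\
 p(\varphi)&=\sup\Big\{p\ge0;\ \int|x|^p|\varphi(x)|^2\,dx<\infty\Big\}.
\end{align*}
\end{definition}

Thus $s(\varphi)$, if larger than $1$, and $a(\varphi)$ are the exponents promised by (\ref{ham}). The true ones are $r(\varphi)$ and $b(\varphi)$, and $p(\varphi)$ measures localization in time. Summation over intervals shows that $s(\varphi)$ and $a(\varphi)$ are also the suprema of those $s$ and $a$ for which, respectively,
\begin{equation}
 \int_{R\le|\xi|\le2R}S=O(R^{-s}),\qquad
 \int_{R\le|\xi|\le R+1}S=O(e^{-aR^2})\qquad(R\to\infty). \label{shell}
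\end{equation}

\section{Two-Sided Error Estimate}
\begin{definition}
The overlap function of $\varphi$ is
\[
 \Omega(t)=\int_{-\infty}^\infty\min\{S(\xi),S(\xi+t)\}\,d\xi,\quad t\in\mathbb{R}.
\]
\end{definition}
Since $\Omega(t)=\int S-\frac12\int|S(\xi+t)-S(\xi)|\,d\xi$, this function is even and continuous.

\begin{theorem}\label{overlap}
For every prefilter and every $\lambda>0$,
\begin{equation}
 \Omega(\Lambda)\le\frac1\lambda\int_0^\lambda\E(\lambda,x)\,dx\le\E(\lambda)
 \le4\sum_{k=1}^\infty\Omega(k\Lambda). \label{two}
\end{equation}
\end{theorem}
\textit{Proof.} We first recall the known error formula, cf. \cite{BDR}, \cite{Matthews}. By duality, $\E(\lambda,x)$ is the squared distance from $\varphi(\cdot-x)$ to the closed span of the $\varphi(\cdot-n\lambda)$. By Plancherel's theorem it is the squared distance in $L^2(S\,d\xi)$ from $e^{-ix\xi}$ to the closed span of the $e^{-in\lambda\xi}$. This span consists of all $\Lambda$-periodic functions in that space. With $S_n=S(\xi+n\Lambda)$, $\Sigma=\sum_nS_n$ and $z_n=e^{-in\Lambda x}$, it follows that
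\begin{align*}
 \E(\lambda,x)&=\int_0^\Lambda\min_{z\in\mathbb{C}}\sum_nS_n|z_n-z|^2\,d\xi\\
 &=\int_0^\Lambda\Big(\Sigma-\frac1\Sigma\Big|\sum_nS_nz_n\Big|^2\Big)d\xi,
\end{align*}
where the integrand is $0$ if $\Sigma=0$.

For almost every $\xi$ we have $\Sigma<\infty$, so there is a largest term $S_\nu$. The choice $z=z_\nu$ bounds the integrand by $4(\Sigma-S_\nu)$. Its mean over $x\in[0,\lambda]$ is $\Sigma-\Sigma^{-1}\sum_nS_n^2\ge\Sigma-S_\nu$. Moreover,
\[
 \sum_n\min\{S_n,S_{n+1}\}\le\Sigma-S_\nu\le\sum_{k=1}^\infty\sum_n\min\{S_n,S_{n+k}\}.
\]
For the left inequality, bound the minimum by $S_n$ if $n<\nu$ and by $S_{n+1}$ if $n\ge\nu$. For the right one, keep only the pairs of indices that contain $\nu$. Integration over $[0,\Lambda]$ proves Theorem \ref{overlap}.

\medskip
Splitting the integral that defines $\Omega(t)$ at $\xi=-t/2$ gives
\begin{equation}
 \Omega(t)\le\int_{|\xi|\ge t/2}S\le\frac{M_w}{w(t/2)},\quad t>0. \label{tail}
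\end{equation}
Hence (\ref{two}) contains (\ref{ham}). Unlike a moment condition, the overlap function characterizes the rate of convergence. The following is immediate from (\ref{two}) and (\ref{tail}).

\begin{corollary}\label{char}
Let $r>1$ and $b>0$. As $\lambda\to0$ and $t\to\infty$,
\begin{align*}
 \E(\lambda)=O(\lambda^r)&\iff\Omega(t)=O(t^{-r}),\\
 \E(\lambda)=O(e^{-b(\pi/\lambda)^2})&\iff\Omega(t)=O(e^{-bt^2/4}).
\end{align*}
In particular $b(\varphi)\ge a(\varphi)$, and $r(\varphi)\ge s(\varphi)$ if $s(\varphi)>1$.
\end{corollary}

\noindent\textbf{Remark 1} By continuity of $\Omega$, it suffices in Corollary \ref{char} to know the error bound for a dense set of $\lambda$. A sequence $\lambda\to0$ does not suffice in general. Let $\hat\varphi$ be the indicator function of $\bigcup_{i\ge1}(2\pi N_i+[2^{-i},2^{1-i}))$ with integers $N_i$. Then $\E(1/\ell)=0$ for all $\ell\in\mathbb{N}$, as in \cite{Lloyd}, while $s(\varphi)=0$ if the $N_i$ grow fast enough.

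\section{Limits on the Rate of Convergence}
We write $S_\theta=\min\{S,\theta\}$ for the spectrum clipped at height $\theta>0$. The first lemma bounds the clipped spectrum by the overlap function. The second uses time localization to control what is lost by clipping.

\begin{lemma}\label{pairs}
For every $\theta>0$ and every measurable $D\subseteq\mathbb{R}$,
\begin{equation}
 \iint_{\eta-\xi\in D}S_\theta(\xi)S_\theta(\eta)\,d\xi\,d\eta\le\theta\int_D\Omega(t)\,dt. \label{pair}
\end{equation}
There is a constant $c_0$ such that
\begin{equation}
 \int_{\xi-1}^{\xi+1}S\le C\max_{|t-\xi|\le c_0}\Omega(t)\quad\forall\xi\in\mathbb{R}. \label{local}
\end{equation}
If $\varphi$ is real, then for every interval $J=[\alpha,\beta]$,
\begin{equation}
 \Big(\int_JS_\theta\Big)^2\le\theta\int_{2\alpha}^{2\beta}\Omega(t)\,dt. \label{mirror}
\end{equation}
\end{lemma}
\textit{Proof.} We have $S_\theta(\xi)S_\theta(\eta)\le\theta\min\{S(\xi),S(\eta)\}$, which gives (\ref{pair}). Choose $c_0>1$ so that $S$ has positive integral over $[1-c_0,c_0-1]$. Take $\theta=\|S\|_\infty$ and restrict the double integral to the product of this interval with an interval of length $2$. This gives (\ref{local}). If $S$ is even, restriction to $(-J)\times J$ gives (\ref{mirror}), and Lemma \ref{pairs} is proved.

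\medskip
The next lemma is an uncertainty principle for thin sets, in the spirit of \cite{SVW}. For an interval $I$ we put $I^*=I+[-1,1]$.

\begin{lemma}\label{thin}
Let $0<p<p(\varphi)$. Let $I$ be an interval, $X\ge1$ and $\theta,\delta>0$. Suppose that the set $A=\{S>\theta\}$ satisfies
\begin{equation}
 \big|A\cap[\xi-1/X,\xi+1/X]\big|\le\delta/X\quad\forall\xi\in I. \label{thinset}
\end{equation}
Then, with $C$ depending only on $\varphi$ and $p$,
\begin{equation}
 \int_IS\le C\Big(X^{-p}+\delta\int_{I^*}S+\int_{I^*}S_\theta\Big). \label{clip}
\end{equation}
\end{lemma}
\textit{Proof.} Choose a bounded function $K$, supported in $[-1,1]$, with $\int K=1$ and $\int\eta^nK(\eta)\,d\eta=0$ for all integers $1\le n\le p$. Then $k(x)=\int K(\eta)e^{ix\eta}\,d\eta$ satisfies $|1-k(x)|^2\le C|x|^p$ on $\mathbb{R}$. Put $K_X(\eta)=XK(X\eta)$. Since $K_X*\hat\varphi$ is the Fourier transform of $k(x/X)\varphi(x)$,
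\[
 \|\hat\varphi-K_X*\hat\varphi\|^2\le CX^{-p}.
\]
Let $\xi\in I$ and $J=[\xi-1/X,\xi+1/X]$. Apply the Cauchy--Schwarz inequality separately on $J\cap A$ and on $J\setminus A$, where $S=S_\theta$. By (\ref{thinset}),
\[
 |(K_X*\hat\varphi)(\xi)|^2\le CX^2\Big(\int_J|\hat\varphi|\Big)^2
 \le CX\Big(\delta\int_JS+\int_JS_\theta\Big).
\]
Integrating over $\xi\in I$ and using the triangle inequality in $L^2(I)$ proves Lemma \ref{thin}.

\begin{theorem}\label{power}
Every prefilter satisfies $r(\varphi)\le s(\varphi)+1$. Suppose that $s=s(\varphi)\in(1,\infty)$ and $p(\varphi)>0$. Then
\begin{equation}
 r(\varphi)\big(r(\varphi)-s\big)\le s+\frac{s}{p(\varphi)}, \label{cbound}
\end{equation}
and if in addition $\varphi$ is real,
\begin{equation}
 r(\varphi)\le s+\frac12+\frac{s}{2p(\varphi)}. \label{rbound}
\end{equation}
\end{theorem}
\textit{Proof.} Let $0<r<r(\varphi)$. By (\ref{two}) and (\ref{local}), for $|t|,|\xi|\ge1$,
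\begin{equation}
 \Omega(t)\le C|t|^{-r},\qquad\int_{\xi-1}^{\xi+1}S\le C_1|\xi|^{-r}. \label{unit}
\end{equation}
Thus $\int_{R\le|\xi|\le2R}S=O(R^{1-r})$, and (\ref{shell}) gives the first assertion.

For the other two we may assume $r(\varphi)>s$. Fix $s<r<r(\varphi)$, $0<p<p(\varphi)$ and $0<\eps<(r-s)/2$. By (\ref{shell}) there are arbitrarily large $R$ such that one of the intervals $I=[R,2R]$, $I=[-2R,-R]$ satisfies $\int_IS\ge R^{-s-\eps/4}$. We consider only such $R$ and $I$. We also have $\int_{I^*}S\le CR^{-s+\eps/2}$. Put
\[
 X=R^{(s+\eps)/p},\qquad\delta=R^{-\eps},\qquad\theta=C_1R^{-r}X/\delta.
\]
Chebyshev's inequality and (\ref{unit}) give (\ref{thinset}). The first two terms on the right of (\ref{clip}) are $O(R^{-s-\eps/2})$. Hence, for large $R$,
\begin{equation}
 E:=\int_{I^*}S_\theta\ge R^{-s-\eps}. \label{E}
\end{equation}

\noindent\textbf{Real prefilters:} By (\ref{mirror}) and (\ref{unit}), $E^2\le C\theta R^{1-r}$. Compare the powers of $R$ with those in (\ref{E}) and let $\eps\to0$. The result is
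\[
 -2s\le(-r+s/p)+(1-r).
\]
Letting $r\to r(\varphi)$ and $p\to p(\varphi)$ yields (\ref{rbound}).

\noindent\textbf{Arbitrary prefilters:} Put $L=R^{r-s-2\eps}\ge1$. By (\ref{unit}), the part of $I^*$ within distance $L$ of any given point carries energy at most $CLR^{-r}=CR^{-s-2\eps}$. For large $R$ this is at most $E/2$. So (\ref{pair}) with $D=\{|t|\ge L\}$ gives
\[
 \tfrac12E^2\le2\theta\int_L^\infty\Omega(t)\,dt\le C\theta L^{1-r}.
\]
Comparing powers as before, we get
\[
 -2s\le(-r+s/p)+(r-s)(1-r),
\]
that is, $r(r-s)\le s+s/p$. Passing to the limit in $r$ and $p$ yields (\ref{cbound}) and finishes the proof of Theorem \ref{power}.

\begin{theorem}\label{gauss}
Suppose that $a=a(\varphi)\in(0,\infty)$. Then $b(\varphi)\le4a$. If $\varphi$ is real, then $b(\varphi)\le2a$, and if also $p(\varphi)>0$, then
\[
 b(\varphi)\le a+\frac{a}{2p(\varphi)}.
\]
\end{theorem}
\textit{Proof.} Let $0<b<b(\varphi)$. The strict inequality lets us absorb bounded shifts of the argument of $\Omega$. By (\ref{two}) and (\ref{local}), $\int_{\xi-1}^{\xi+1}S\le Ce^{-b\xi^2/4}$. Hence $b\le4a$.

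Let $\varphi$ be real, let $R$ be large and $I=[R,R+1]$. For $t\ge2R-2$ we have $\Omega(t)\le W:=Ce^{-bR^2}$. By (\ref{mirror}), every interval $J\subseteq I^*$ satisfies
\begin{equation}
 \Big(\int_JS_\theta\Big)^2\le2\theta|J|W. \label{short}
\end{equation}
With $\theta=\|S\|_\infty$ and $J=I$ this gives $\int_IS\le Ce^{-bR^2/2}$, whence $b\le2a$.

Finally, let $0<p<p(\varphi)$ and suppose that $b>a+a/(2p)$. For $\eps>0$ put
\[
 X=e^{(a+\eps)R^2/p},\qquad\delta=e^{-\eps R^2},\qquad\theta=4XW/\delta^2.
\]
Since $\int_JS_\theta\ge\theta|A\cap J|$, inequality (\ref{short}) for $|J|=2/X$ gives (\ref{thinset}). For $J=I^*$ it gives $\int_{I^*}S_\theta\le CW\sqrt X/\delta$. Also $\int_{I^*}S\le Ce^{-(a-\eps/2)R^2}$. Lemma \ref{thin} now yields
\[
 \int_IS\le Ce^{-(a+\eps/2)R^2}+C\exp\Big(-\Big(b-\eps-\frac{a+\eps}{2p}\Big)R^2\Big).
\]
For small $\eps$ both decay exponents exceed $a$. As $S$ is even, this contradicts (\ref{shell}). Letting $b\to b(\varphi)$ and $p\to p(\varphi)$ proves Theorem \ref{gauss}.

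\section{Extremal Prefilters}
We distribute the spectrum over many narrow bumps, placed so that any shift brings only a few of them into collision. The positions come from the Sidon sets of Erd\H{o}s and Tur\'an \cite{ET}. For a prime $q$, the integers
\begin{equation}
 n_j=2qj+(j^2\bmod q),\quad j=0,\ldots,q-1, \label{sidon}
\end{equation}
lie in $[0,2q^2)$, start with $n_0=0$, and have gaps larger than $q$. The sums $n_j+n_k$ with $j\le k$ are distinct, and therefore so are the nonzero differences. Frequencies with distinct differences are also a classical remedy against intermodulation \cite{Babcock}.

Fix an even $C^\infty$ function $\psi\ge0$, supported in $[-1,1]$, such that $h=\hat\psi$ is positive everywhere. One may take $\psi(x)=e^{-x^2}(\chi*\chi)(x)$, where $\chi\ge0$ is a nonzero even $C^\infty$ function supported in $[-\frac12,\frac12]$.

\begin{lemma}\label{bumps}
Let countably many centers $\xi_j$ with mutual distances at least $1$ be given, together with widths $0<\omega_j\le1$ and energies $\mu_j>0$ such that $\sum_j\mu_j/\omega_j<\infty$. Then
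\[
 \varphi(x)=\sum_j\sqrt{\mu_j\omega_j}\,\psi(\omega_jx)e^{i\xi_jx}
\]
is a prefilter and satisfies (\ref{riesz}) for every $\lambda>0$. Its spectral moment of order $\sigma>0$ is finite if and only if $\sum_j\mu_j|\xi_j|^\sigma<\infty$. For fixed $0<\eps<1$ and $N>0$, and all $t\ge1$,
\begin{equation}
 \Omega(t)\le Ct^{-N}+C\sum_{(j,k)}\min\{\mu_j,\mu_k\}, \label{count}
\end{equation}
where the sum extends over the pairs with
\begin{equation}
 |\xi_k-\xi_j-t|\le t^\eps(\omega_j+\omega_k). \label{collide}
\end{equation}
\end{lemma}
\textit{Proof.} Put $h_j(\xi)=h((\xi-\xi_j)/\omega_j)$, so that $\hat\varphi=\sum_j(\mu_j/\omega_j)^{1/2}h_j$. We have $0<h_j(\xi)\le C(1+|\xi-\xi_j|)^{-2}$ and hence $\sum_jh_j\le C$. Positivity and the Cauchy--Schwarz inequality give
\begin{equation}
 \sum_j\frac{\mu_j}{\omega_j}h_j^2\le S\le C\sum_j\frac{\mu_j}{\omega_j}h_j. \label{sandwich}
\end{equation}
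The same holds for every subseries. In particular, the squared norm of a subseries is at most $C$ times the sum of its energies, and the series converges in $L^2(\mathbb{R})$. The $\Lambda$-periodizations of the $h_j$ are bounded uniformly in $j$, and each $h_j$ is positive and continuous. So (\ref{sandwich}) implies that $S$ is bounded and satisfies (\ref{riesz}). Integrating (\ref{sandwich}) against $|\xi|^\sigma$ gives the statement on moments.

Write the right side of (\ref{sandwich}) as $\sum_jf_j+\rho$, where $f_j$ is the $j$th term restricted to $|\xi-\xi_j|\le t^\eps\omega_j$. Then $\int f_j\le C\mu_j$, and $\int\rho\le Ct^{-N}$ because $h$ decays rapidly. The minimum of two nonnegative numbers is subadditive in each of them. Therefore
\[
 \Omega(t)\le2\int\rho+\sum_{j,k}\int\min\{f_j(\xi),f_k(\xi+t)\}\,d\xi.
\]
Each integral in the sum is at most $C\min\{\mu_j,\mu_k\}$ and vanishes unless (\ref{collide}) holds. This proves Lemma \ref{bumps}.

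\medskip
In both constructions below we use the scales $R_1=10$, $R_{i+1}=e^{R_i}$, and the conventions $1/0=\infty$, $1/\infty=0$.

\begin{proposition}\label{expower}
Let $1<s<\infty$, $0\le p\le\infty$ and $u=\min\{1,s/p\}$. Let $\gamma\ge0$ satisfy
\[
 2\gamma\le1+u\ \text{ (real case)}\qquad\text{or}\qquad
 \gamma(s+\gamma)\le s+u\ \text{ (complex case)}.
\]
Then there is a prefilter $\varphi$, real in the real case, with
\[
 s(\varphi)=s,\qquad r(\varphi)=s+\gamma,\qquad p(\varphi)\ge p.
\]
It satisfies (\ref{riesz}) for every $\lambda>0$, its spectral moment of order $s$ is infinite, and it has compact support if $p=\infty$.
\end{proposition}
\textit{Proof.} In both cases $\gamma\le1$. Put $r=s+\gamma$. For each $R=R_i$ choose a prime $q\in[R^\gamma,2R^\gamma]$ by Bertrand's postulate. Let $L=R$ in the real case and $L=R^\gamma$ in the complex case. The $i$th \textit{block} consists of the centers
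\[
 R+4Ln_j/q^2,\quad j=0,\ldots,q-1,
\]
and, in the real case, of their negatives as well. All centers of the block receive the width $\omega=R^{-u}$ and the energy $\mu=R^{-r}$. We add the center $0$ with width and energy $1$.

The positive centers of a block lie in $[R,R+8L]\subseteq[R,9R]$ and have gaps larger than $4L/q\ge2$. The sum of $\mu/\omega$ over the block is at most $4R^{u-s}$, and $u\le1<s$. So Lemma \ref{bumps} applies. In the real case $\varphi$ is real by symmetry.

\noindent\textbf{Moments:} The energies in a block add up to a number between $R^{-s}$ and $4R^{-s}$. Hence the spectral moment of order $\sigma$ is finite exactly for $\sigma<s$. The part $\varphi_i$ of $\varphi$ that belongs to the $i$th block is supported in $|x|\le R_i^u$. For $0<p'<p$ we thus have
\[
 \int|x|^{p'}|\varphi_i(x)|^2\,dx\le CR_i^{up'-s},\qquad up'<s.
\]
The triangle inequality gives $p(\varphi)\ge p$. If $p=\infty$, then $u=0$ and $\varphi$ is supported in $[-1,1]$.

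Now fix a small $\eps>0$ and let $t$ be large. Every pair in (\ref{collide}) then has $\xi_k-\xi_j\ge t/2$.

\noindent\textbf{Pairs within a block:} A block has diameter at most $18L$, so it contributes only if $L\ge t/36$. Condition (\ref{collide}) confines a sum or a nonzero difference of two numbers (\ref{sidon}) to an interval of length $t^\eps\omega q^2/L$. By the Sidon property, the contribution of the block to (\ref{count}) is at most
\[
 Ct^\eps\mu\,(1+\omega q^2/L)\le Ct^\eps L^{-r}.
\]
To check the last inequality, note that $\mu\le L^{-r}$. In the real case $\omega q^2/L\le4R^{2\gamma-1-u}\le4$. In the complex case $\mu\omega q^2/L\le4R^{-s-u}\le4R^{-\gamma r}=4L^{-r}$. The values of $L$ with $L\ge t/36$, if there are any, grow at least geometrically. So these pairs contribute $O(t^{\eps-r})$ in total.

\noindent\textbf{Other pairs:} Let one center belong to the $i$th block and let the other be $0$ or belong to an earlier block. Their distance is at most $10R_i$, so $R_i\ge t/20$. There are $O(\log R_i)$ choices for the earlier center, and each has $O(t^\eps)$ partners in (\ref{collide}). The total contribution is at most
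\[
 Ct^\eps\sum_{R_i\ge t/20}R_i^{-r}\log R_i=O(t^{2\eps-r}).
\]

Taking $N=r$ in (\ref{count}), we obtain $\Omega(t)=O(t^{2\eps-r})$ for every small $\eps$. Corollary \ref{char} gives $r(\varphi)\ge r$. On the other hand, $\int_{R_i-1}^{R_i+1}S\ge cR_i^{-r}$ by (\ref{sandwich}). By (\ref{local}) and (\ref{two}) this forces $r(\varphi)\le r$, and Proposition \ref{expower} is proved.

\begin{proposition}\label{exgauss}
Let $0<a<\infty$ and $0\le p\le\infty$. Let $b\ge a$ satisfy
\[
 b\le a+a\min\{1,1/(2p)\}\ \text{ (real case)}\qquad\text{or}\qquad
 b\le4a\ \text{ (complex case)}.
\]
Then there is a prefilter $\varphi$, real in the real case, with $a(\varphi)=a$, $b(\varphi)=b$ and $p(\varphi)\ge p$, which satisfies (\ref{riesz}) for every $\lambda>0$.
\end{proposition}
\textit{Proof.} Let $\kappa\ge0$ be an even $C^\infty$ function supported in $[-\frac12,\frac12]$ with $\|\kappa\|=1$. We put
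\[
 \hat\varphi(\xi)=e^{-\xi^4}+\sum_j\sqrt{\mu_j/\omega_j}\;\kappa\big((\xi-\xi_j)/\omega_j\big),
\]
with bumps arranged in blocks as follows. For $R=R_i$ choose a prime $q\in[e^{(b-a)R^2},2e^{(b-a)R^2}]$ in the real case, and $q=2$ in the complex case. The block has width $\omega=1/(2q^2)$ and centers $\pm(R+\omega n_j)$. Each bump receives the energy $e^{-bR^2}/R$, except that in the complex case those at positive frequencies receive $e^{-aR^2}/R$. In the real case $\hat\varphi$ is real and even, hence so is $\varphi$.

The bumps have disjoint supports, and the two halves of a block lie in $\pm[R-1,R+2]$. The energy $E_i$ of the block is comparable to $e^{-aR^2}/R$, so $a(\varphi)=a$. The heights satisfy $\mu_j/\omega_j\le8/R$; in the real case this uses $b\le2a$. Since $\sum_i1/R_i<\infty$ and $\hat\varphi(\xi)\ge e^{-\xi^4}$, the spectrum is bounded and (\ref{riesz}) holds for every $\lambda$.

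Let $\varphi_i$ be the part of $\varphi$ that belongs to the $i$th block. By disjointness, $\|x^n\varphi_i\|^2=\|\hat\varphi_i^{(n)}\|^2\le CE_i\omega^{-2n}$ for each integer $n\ge0$. For $0<p'<p$, H\"older's inequality gives
\[
 \int|x|^{p'}|\varphi_i(x)|^2\,dx\le CE_i\omega^{-p'}\le C/R_i.
\]
Here we used $2p'(b-a)\le a$ in the real case and $\omega=1/8$ in the complex case. As $e^{-\xi^4}$ is a Schwartz function, $p(\varphi)\ge p$.

To estimate $\Omega(t)$ for large $t$, fix $0<\eps<\frac14$ and use $S\le2e^{-2\xi^4}+2\sum_i|\hat\varphi_i|^2$. Discarding the first term for $|\xi|>\eps t$ costs $O(e^{-\eps^4t^4})$. By subadditivity it remains to add the overlaps of pairs of pieces, a piece being the truncated first term or half of a block. No piece overlaps its own shift.

The two halves of one block overlap only if $|t-2R|\le4$. Two of their bumps collide only if $|t-2R-\omega(n_j+n_k)|\le\omega$, which holds for at most six pairs. Each pair contributes at most $Ce^{-bR^2}$. A half of the $i$th block overlaps the first term or an earlier block only if $R_i\ge(1-2\eps)t$. These $O(i)$ overlaps contribute at most $CiE_i\le Ce^{-aR_i^2}$. Altogether,
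\[
 \Omega(t)\le C\big(e^{-\eps^4t^4}+e^{-b(t/2-2)^2}+e^{-a(1-2\eps)^2t^2}\big).
\]
Since $b\le4a$ and $\eps$ is arbitrary, Corollary \ref{char} gives $b(\varphi)\ge b$. The bumps at $\pm R_i$ show that $\Omega(2R_i)\ge e^{-bR_i^2}/R_i$. Hence $b(\varphi)\le b$, which finishes the proof of Proposition \ref{exgauss}.

\section{Converse Sampling Theorem}
Corollary \ref{char} and Theorems \ref{power} and \ref{gauss} restrict the true exponents. Propositions \ref{expower} and \ref{exgauss} show that there are no further restrictions. Together they give our main result.

\begin{theorem}[Converse Sampling Theorem]\label{main}
Let $0\le p\le\infty$, and consider prefilters with $p(\varphi)\ge p$.

\noindent\textup{(A)} Let $1<s<\infty$ and $u=\min\{1,s/p\}$. Among the prefilters with $s(\varphi)=s$, the exponent $r=r(\varphi)$ takes exactly the values
\begin{align*}
 s&\le r\le s+\frac{1+u}2&&\text{for real prefilters},\\
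 s&\le r\le\frac s2+\sqrt{\frac{s^2}4+s+u}&&\text{for complex prefilters}.
\end{align*}
If $p=\infty$, all these values are taken by prefilters of compact support.

\noindent\textup{(B)} Let $0<a<\infty$. Among the prefilters with $a(\varphi)=a$, the exponent $b=b(\varphi)$ takes exactly the values
\begin{align*}
 a&\le b\le a+a\min\Big\{1,\frac1{2p}\Big\}&&\text{for real prefilters},\\
 a&\le b\le4a&&\text{for complex prefilters}.
\end{align*}
Both statements remain true if (\ref{riesz}) is required for every $\lambda>0$.
\end{theorem}

The soft bandwidth proposed in \cite{Ham} is $\|\varphi\|^{-1}(\int\xi^2S(\xi)\,d\xi)^{1/2}$. We can now say when accurate reconstruction forces it to be finite. This is the case whenever $r(\varphi)>3$. For prefilters of compact support $r(\varphi)>1+\sqrt3$ suffices, and for real ones of compact support $r(\varphi)>\frac52$ suffices. By Proposition \ref{expower}, the soft bandwidth can be infinite at each of the three thresholds.

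\subsection{Instances of the Converse Sampling Theorem}
\noindent 1) If $S$ is even and nonincreasing on $[0,\infty)$, as for the ideal low-pass and Gaussian prefilters, then the first inequality in (\ref{tail}) is an equality. By (\ref{two}), $\E(\lambda)$ is at least the energy outside the band $|\xi|\le\pi/\lambda$. Such a prefilter gains nothing in the exponent over (\ref{ham}).

\medskip
\noindent 2) For the B-spline of order $m\ge2$ we have
\[
 S(\xi)=\frac1{2\pi}\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^{2m}.
\]
Both $|\sin(\xi/2)|$ and $|\sin((\xi+t)/2)|$ are at least $\frac12$ on at least a third of every interval of length $2\pi$. Integration over $[t,2t]$ gives $\Omega(t)\ge ct^{1-2m}$ for large $t$. The first inequality in (\ref{tail}) gives the matching upper bound. Hence
\[
 c\lambda^{2m-1}\le\E(\lambda)\le C\lambda^{2m-1}
\]
for all small $\lambda$. The orders $s<2m-1$ obtained in \cite{Ham} can thus be raised to the endpoint and no further.

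\medskip
\noindent 3) For $r>\frac32$ consider the windowed series
\[
 \varphi(x)=\psi(x)\sum_{n=1}^\infty\frac{1+\cos(n^2x)}{n^r}.
\]
For $r=2$ the series is, up to an additive constant, the cosine version of Riemann's function. This prefilter is continuous, nonnegative, even and compactly supported. Lemma \ref{bumps} applies with the centers $0$ and $\pm n^2$, all widths equal to $1$, and the energy $n^{-2r}/4$ at $\pm n^2$. Therefore (\ref{riesz}) holds for every $\lambda$, and the spectral moment of order $\sigma$ is finite exactly for $\sigma<r-\frac12$.

A positive integer $d$ has $O(d^\eps)$ representations as a sum or difference of two squares \cite[Chapter XVIII]{HW}. If two centers differ by $d$, one of them has modulus at least $d/2$, and so has energy $O(d^{-r})$. Condition (\ref{collide}) leaves $O(t^\eps)$ values of $d$, all comparable to $t$ when $t$ is large. Hence $\Omega(t)=O(t^{2\eps-r})$. By Corollary \ref{char} and (\ref{sandwich}), for every $\eps>0$ and all $0<\lambda\le1$,
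\[
 \E(\lambda)\le C_\eps\lambda^{r-\eps},\qquad\text{whereas}\qquad
 \int_{|\xi|\ge\pi/\lambda}S\ge c\lambda^{r-1/2}.
\]
By Theorem \ref{power}, $r(\varphi)=r=s(\varphi)+\frac12$. So this explicit prefilter has the largest gain possible for a real prefilter of compact support. At every small sampling interval its squared error is at most $C_\eps\lambda^{1/2-\eps}$ times its out-of-band energy.

\end{document}
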